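\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amssymb}
\newtheorem{prb}[thm]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rs}{\rho_\star}
\newcommand{\rc}{\rho_{\mathrm c}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\begin{frontmatter}

\title{Sampled-Data State Observation over Lossy Networks: The Value of Correcting during Packet Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how much a sampled-data observer gains by continuing to correct its estimate while packets are being dropped. We consider linear time-invariant plants under round-robin scheduling with boundedly many successive dropouts, and full-order observers whose gains depend on the last sampler heard and on the number of dropouts since then. We compare them with coasting observers, which use each sample for one period and then run in open loop. If each sampler leaves at most $k$ state directions unmeasured, then the best worst-case contraction factors per received sample have ratio at most $\lambda_k$, the maximal projection constant of Banach space theory. This constant is optimal for every $k$ when the samplers may be vector valued and the plant order and dropout bound are unrestricted. For scalar samplers and order $n\geq2$ the ratio is at most $2-2/n$, so that nothing is gained for second-order plants. For third-order plants with sufficiently many scalar samplers, however, correcting can multiply the tolerable number of successive dropouts by an arbitrarily large factor.
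\end{abstract}

\end{frontmatter}

\section{Introduction}

An observer that is fed through a lossy network spends part of its time waiting for a sample. During this time it can simply simulate the plant, or it can keep correcting its estimate with the last innovation that it has computed. Both options are widely used. The impulsive observer of \cite{Ferrante2016} takes the first one. The second is taken by the output predictor of \cite{Karafyllis2009}, the exponentially varying gains of \cite{AhmedAli2016}, and the hybrid observer of \cite{Ferrante2021}. A similar choice between holding and discarding stale control inputs was studied by \cite{Schenato2009}.

For round-robin networks, \cite{Tadenuma2018} proposed a very general form of the second option. Their observer has a separate gain for each sampler and each number of successive dropouts, and the gains are designed by linear matrix inequalities (LMIs). \cite{Sferlazza2021} instead let an impulsive gain depend on the length of the preceding interval. These works give design conditions for individual architectures. For general switched systems, it is known that mode-dependent feedback can succeed where mode-independent feedback fails \citep{Blanchini2007}, and that nonlinear state feedback needs no memory \citep{AlvesLima2026}. However, we know of no result that compares the best performance attainable with and without corrections during dropouts.

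In this paper, we carry out this comparison for the observer of \cite{Tadenuma2018}. We show that switching off all gains used during dropouts, and redesigning the remaining ones, costs at most a projection constant per received sample. If each sampler leaves $k$ directions unmeasured and may be vector valued, the worst cost over all plants and dropout bounds is exactly the maximal projection constant $\lambda_k$. It is thus $1$, $4/3$, and the golden ratio for $k=1,2,3$. For scalar samplers the cost is less than $2$, and there is none for plants of order at most two. Nevertheless, we construct third-order plants with $O(q^2)$ scalar samplers for which the tolerable number of successive dropouts rises from $O(q)$ to at least a constant times $q^3$. The upper bounds have a short proof. The main work lies in the lower bounds, which must hold for all gains although the modes of the error dynamics come from powers of a single matrix.

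After fixing the notation, we formulate the problem in Section~\ref{sec:problem}. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:example} gives a small example.

\subsection*{Notations}
We write $|\cdot|$ for the Euclidean norm and its operator norm, $\ell_\infty^m$ for $\R^m$ with the maximum norm, $E^*$ for the dual of $E$, and $\conv$ for the convex hull. For a vector $v$ and a linear functional $f$, the map $e\mapsto f(e)v$ is written $vf$. If $E$ is a subspace of a finite-dimensional real normed space $X$, then $\lambda(E,X)$ is the least norm of a projection of $X$ onto $E$. The supremum of $\lambda(E,X)$ over all such pairs with $\dim E=k$ is the \emph{maximal projection constant} $\lambda_k$. We use the following known facts.

\begin{lem}\label{lem:proj}
\begin{enumerate}
\item The sequence $\lambda_k$ is nondecreasing and of order $\sqrt k$, and $\lambda_1=1$. The supremum defining $\lambda_k$ is unchanged if $X$ ranges only over the spaces $\ell_\infty^m$ \citep[Chapter~III.B]{Wojtaszczyk1991}.
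\item We have $\lambda_2=4/3$ \citep{Chalmers2010} and $\lambda_3=(1+\sqrt5)/2$ \citep{Deregowska2023}.
\item If $\dim X=n\geq2$ and $\dim E=n-1$, then $\lambda(E,X)\leq2-2/n$ \citep{Bohnenblust1938}.
\end{enumerate}
\end{lem}

\section{Problem Formulation}\label{sec:problem}

In this section, we recall the setting of \cite{Tadenuma2018} and introduce the two quantities to be compared. Consider the plant
\begin{equation*}
\frac{dx}{dt}=Ax+Bu,\qquad y_i=C_ix\quad(i=1,\dots,p),
\end{equation*}
with $x(t)\in\R^n$. The $i$th sampler measures $y_i$ and is called \emph{scalar} if $C_i$ is a row vector. The cited paper treats $p$ scalar samplers as well as concentrated samplers, for which $p=1$ and $y_1$ is a vector. Our formulation contains both cases. Sampler indices are always taken modulo $p$.

At each multiple of the period $T>0$, one sampler transmits its current output. If the packet is dropped, the same sampler transmits again one period later. Otherwise, the turn passes to the next sampler. Hence the observer receives samples at times $0=t_0<t_1<\cdots$, the sample at $t_j$ comes from sampler $i_j=j+1$, and $t_{j+1}-t_j=h_jT$ for a positive integer $h_j$. For $0\leq d<h_j$ and $t_j+dT\leq t<t_j+(d+1)T$, the estimate obeys
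\begin{equation}\label{eq:observer}
\frac{d\hat x}{dt}=A\hat x+Bu+L_{i_j}^d\bigl(y_{i_j}(t_j)-C_{i_j}\hat x(t_j)\bigr).
\end{equation}
We say that the gains $L=\{L_i^d\}$ are \emph{coasting} if $L_i^d=0$ for all $d\geq1$. A coasting observer runs in open loop from the first dropout until the next reception.

Let $Z=e^{AT}$ and $\Gamma=\int_0^Te^{At}\,dt$. The following assumption, which is also needed for the gain formula of \cite{Tadenuma2018}, is in force throughout.

\begin{assum}\label{assum}
At most $\bar d$ packets are dropped in succession, so that $\{h_j\}$ is an arbitrary sequence in $\{1,\dots,D\}$ with $D=\bar d+1$. The matrix $\Gamma$ is invertible.
\end{assum}

Notice that $\Gamma$ is invertible whenever $A$ has no nonzero imaginary eigenvalue. Integrating \eqref{eq:observer} period by period, we see that the error $\varepsilon=x-\hat x$ satisfies
\begin{equation*}
\varepsilon(t_{j+1})=F_{i_j,h_j}\varepsilon(t_j),\qquad F_{i,h}=Z^h-K_{i,h}C_i,
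\end{equation*}
where $K_{i,0}=0$ and $K_{i,h+1}=ZK_{i,h}+\Gamma L_i^h$. Because $\Gamma$ is invertible, we obtain the following two descriptions.
\begin{itemize}
\item General gains realize precisely the families $\{F_{i,h}\}$ in which $F_{i,h}$ agrees with $Z^h$ on $\ker C_i$.
\item Coasting gains realize precisely the families
\begin{equation}\label{eq:coast}
F_{i,h}=Z^h\Pi_i,\qquad\Pi_i=I-J_iC_i,
\end{equation}
where $J_i=Z^{-1}\Gamma L_i^0$ is arbitrary.
\end{itemize}
Equation~\eqref{eq:coast} also describes the impulsive observer with one constant gain $J_i$ per sampler.

The worst-case contraction factor per received sample is
\begin{equation*}
\rho(L)=\limsup_{N\to\infty}\ \max_{h_1,\dots,h_N}|F_{N,h_N}\cdots F_{1,h_1}|^{1/N}.
\end{equation*}
The number $\rho(L)^p$ is the joint spectral radius of the finitely many products over one round. A finite set of matrices has joint spectral radius less than one if and only if all its infinite products tend to zero \citep{Berger1992}. Also, between $t_j$ and $t_{j+1}$ the error is at most a constant times $|\varepsilon(t_j)|$. Therefore, $\varepsilon(t)\to0$ for all initial states and dropout patterns if and only if $\rho(L)<1$. Define
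\begin{equation*}
\rs=\inf_L\rho(L),\qquad\rc=\inf_{L\text{ coasting}}\rho(L).
\end{equation*}
Then the observation problem of \cite{Tadenuma2018} is solvable if and only if $\rs<1$, and it has a coasting solution if and only if $\rc<1$.

\begin{prb}\label{prb}
How large can the ratio $\rc/\rs$ be? How many more successive dropouts can be tolerated by general gains than by coasting gains?
\end{prb}

\section{Observer Comparison}\label{sec:main}

In this section, we state and prove our answers to Problem~\ref{prb}.

\subsection{Main Results}

The first theorem limits the benefit of correcting during dropouts.

\begin{thm}\label{thm:upper}
Let $k\geq1$. If $\dim\ker C_i\leq k$ for all $i$, then
\begin{equation*}
\rs\leq\rc\leq\min\bigl\{\lambda_k,\sqrt{\bar d+1}\bigr\}\,\rs.
\end{equation*}
If all samplers are scalar and $n\geq2$, then $\rc\leq(2-2/n)\rs$. For any samplers, $\rc=\rs$ whenever $n\leq2$.
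\end{thm}

The second theorem shows that the situation changes completely at order three.

\begin{thm}\label{thm:burst}
For every even $q\geq4$, there exists a plant with $n=3$, $T=1$, and $O(q^2)$ scalar samplers such that
\begin{equation*}
\rc>1\ \text{ if }\ \bar d+1\geq2q,\qquad\rs<1\ \text{ if }\ \bar d+1\leq q^3/30.
\end{equation*}
\end{thm}

The third theorem shows that $\lambda_k$ is the exact answer to the first question of Problem~\ref{prb}. The samplers in it are vector valued, and $n$ and $\bar d$ depend on the constants in the statement.

\begin{thm}\label{thm:sharp}
Let $k\geq1$ and $0<c<\lambda_k$.
\begin{enumerate}
\item There exist a plant with $p=1$ and $\dim\ker C_1=k$, and a bound $\bar d$, such that $\rc>c\rs$.
\item For every $r>0$, there exist a plant with $p=2$ and $\dim\ker C_1=\dim\ker C_2=k$, and a bound $\bar d$, such that $\rs\leq r$ and $\rc>cr$.
\end{enumerate}
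\end{thm}

\begin{rem}
Taking $r$ close to $1$ from below in the second statement, we obtain plants whose state can be observed although every coasting observer has a worst-case growth factor of almost $\lambda_k$ per sample. In the first statement we make no claim that $\rs<1$.
\end{rem}

\begin{rem}
Theorem~\ref{thm:upper} uses only that $F_{i,h}$ agrees with $Z^h$ on $\ker C_i$. For linear plants and our reception times, it therefore also limits the intersample corrections of \cite{Karafyllis2009}, \cite{AhmedAli2016}, and \cite{Ferrante2021}. It does not cover gains that depend on earlier intervals.
\end{rem}

\subsection{Proofs}

In this subsection, we prove Theorems~\ref{thm:upper} and~\ref{thm:burst}. We begin with a periodic version of standard constructions for the joint spectral radius \citep{Rota1960,Blondel2005}.

\begin{lem}\label{lem:norm}
If $r>\rho(L)$, then there exist norms $\|\cdot\|_1,\dots,\|\cdot\|_p$ on $\R^n$ such that
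\begin{equation}\label{eq:norm}
\|F_{i,h}\varepsilon\|_{i+1}\leq r\|\varepsilon\|_i
\end{equation}
for all $i$, $h\leq D$, and $\varepsilon$. If $r>\sqrt D\rho(L)$, the norms can be chosen to come from inner products.
\end{lem}

\begin{pf}
Let $\mathcal F_{i,N}$ be the list of the $D^N$ products $F_{i+N-1,h_N}\cdots F_{i,h_1}$, the empty product being $I$. For every $r'>\rho(L)$, these products are bounded by a constant times $r'^N$. Hence we may take
\begin{equation*}
\|\varepsilon\|_i=\sup_{N\geq0}\ \max_{\Psi\in\mathcal F_{i,N}}r^{-N}|\Psi\varepsilon|
\end{equation*}
for the first claim, and
\begin{equation*}
\|\varepsilon\|_i^2=\sum_{N\geq0}\ \sum_{\Psi\in\mathcal F_{i,N}}r^{-2N}|\Psi\varepsilon|^2
\end{equation*}
for the second. In both cases \eqref{eq:norm} holds because $\Psi\in\mathcal F_{i+1,N}$ implies $\Psi F_{i,h}\in\mathcal F_{i,N+1}$.
\end{pf}

\def\Elproofname{Proof of Theorem~\ref{thm:upper}.}
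\begin{pf}
Clearly $\rs\leq\rc$. Fix gains $L$ and norms satisfying \eqref{eq:norm}. Let $\Pi_i$ be a projection onto $\ker C_i$ of least norm in $(\R^n,\|\cdot\|_i)$. Since $I-\Pi_i$ vanishes on $\ker C_i$, it has the form $J_iC_i$, and so $\{Z^h\Pi_i\}$ is realized by coasting gains. Moreover, $Z^h\Pi_i=F_{i,h}\Pi_i$. Hence
\begin{equation*}
\|Z^h\Pi_i\varepsilon\|_{i+1}\leq r\|\Pi_i\|_i\|\varepsilon\|_i,
\end{equation*}
which gives $\rc\leq r\max_i\|\Pi_i\|_i$.

By Lemma~\ref{lem:proj}, we have $\|\Pi_i\|_i\leq\lambda_k$ in general and $\|\Pi_i\|_i\leq2-2/n$ for scalar samplers. If $n\leq2$, then $\ker C_i$ is zero, a line, or the whole space, and so $\|\Pi_i\|_i\leq1$. The same bound holds for inner-product norms. Letting $r$ decrease to $\rho(L)$, or to $\sqrt D\rho(L)$ in the last case, and taking the infimum over $L$ completes the proof.
\end{pf}
\def\Elproofname{PROOF.}

\begin{rem}
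The inner-product case is the familiar elimination of a gain from a quadratic Lyapunov inequality. It shows that the LMIs of \cite{Tadenuma2018} can succeed on a plant with $\rc\geq1$ only if their Lyapunov matrices depend on the number of dropouts.
\end{rem}

We now construct the plant for Theorem~\ref{thm:burst}. Let $\vartheta=\pi/q$ and $\sigma=\sin^2\vartheta\leq1/2$. Let $N$ be the least integer with $(1-\sigma)^N\leq1/4$, so that $N=O(q^2)$. Set $p=2N+2$, $\gamma=\sigma^2/(pq)$, $T=1$, and
\begin{equation*}
A=\begin{pmatrix}\gamma&-2\vartheta&0\\2\vartheta&\gamma&0\\0&0&\gamma\end{pmatrix}.
\end{equation*}
The samplers are
\begin{align*}
&C_1=(1\ \ 0\ \ \sigma-1),\qquad C_2=(1\ \ 0\ \ {-1}),\\
&C_3=C_5=\dots=C_{p-1}=(\sin\vartheta\ \ \cos\vartheta\ \ {-\sin\vartheta}),\\
&C_4=C_6=\dots=C_p=(0\ \ 1\ \ 0).
\end{align*}
Write $\varepsilon=(w,z)\in\R^2\times\R$. Then $Z=e^\gamma U$, where $U$ rotates $w$ by $2\vartheta$ and fixes $z$. For integers $a$, let $w_a=(\cos2a\vartheta,\sin2a\vartheta)$, and let $v=(w_0,1)$. We have $U^av=(w_a,1)$, $C_iv=0$ for $2\leq i\leq p$, and
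\begin{equation*}
\psi_a:=C_1U^av=\cos2a\vartheta-1+\sigma.
\end{equation*}
The numbers $\psi_0=\sigma$ and $\psi_{\pm1}=-\sigma$ are small. The next two propositions show that general gains extract a contraction of order $\sigma$ from the first sampler, whereas coasting gains extract at most order $\sigma^2$.

\begin{prop}\label{prop:good}
If $D\leq q/(3\sigma)$, then $\rs<1$.
\end{prop}

\begin{pf}
We take $F_{i,h}=Z^h(I-J_{i,h}C_i)$, where
\begin{align*}
J_{1,h}&=\begin{cases}(0\ \ 0\ \ 1)^\top,&\text{if $q$ divides $h$},\\(0\ \ 0\ \ {-1})^\top,&\text{otherwise},\end{cases}\\
J_{2,h}&=(0\ \ 0\ \ {-1/2})^\top,
\end{align*}
and, for $i\geq3$, $J_{i,h}=(\sin\vartheta\ \ \cos\vartheta\ \ 0)^\top$ if $i$ is odd and $J_{i,h}=(0\ \ 1\ \ 0)^\top$ if $i$ is even.

Omit the scalar factors $e^{\gamma h}$ for the moment. Let $\mathcal B$ be the convex hull of the vectors $\pm U^av$. Since $q$ is even, $\mathcal B$ contains every $(sw_a,z)$ with $|s|,|z|\leq1$. We claim that each round maps $\mathcal B$ into $(1-\sigma/3)\mathcal B$. By linearity, it suffices to follow the initial error $U^av$.

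Let $h$ be the first gap of the round. The first two corrections change only $z$, and after the second one
\begin{equation*}
z=\tfrac12\bigl(\cos2(a+h)\vartheta+1\mp\psi_a\bigr),
\end{equation*}
with the minus sign when $q$ divides $h$. In that case $z=1-\sigma/2$. Otherwise
\begin{equation*}
z=\tfrac12\bigl(\cos2(a+h)\vartheta+\cos2a\vartheta+\sigma\bigr),
\end{equation*}
and one of the two cosines is at most $\cos2\vartheta=1-2\sigma$. In either case, $|z|\leq\bar z:=1-\sigma/2$. The remaining samplers do not change $z$.

Suppose that $w=sw_b$ when an odd sampler $i\geq3$ is received. This holds with $s=1$ for $i=3$. The correction replaces the component of $w$ along $(\sin\vartheta,\cos\vartheta)$ by $z\sin\vartheta$, and it keeps the orthogonal component $s\cos(2b+1)\vartheta$. As $q$ is even, $|\cos(2b+1)\vartheta|\leq\cos\vartheta$. Hence, after this correction,
\begin{equation*}
|w|^2\leq\sigma\bar z^2+(1-\sigma)s^2.
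\end{equation*}
The next sampler projects $w$ orthogonally onto the first axis. At the reception after that, we therefore have $w=s'w_{b'}$ with $s'^2-\bar z^2\leq(1-\sigma)(s^2-\bar z^2)$. After all $N$ pairs of samplers,
\begin{equation*}
s^2\leq\bar z^2+\frac{1-\bar z^2}4\leq1-\frac{3\sigma}4+\frac{\sigma^2}4\leq\Bigl(1-\frac\sigma3\Bigr)^2,
\end{equation*}
where the last step uses $\sigma\leq1/2$. This proves the claim. Restoring the scalar factors, we obtain
\begin{equation*}
\rs^p\leq e^{\gamma pD}(1-\sigma/3)<e^{\sigma^2D/q-\sigma/3}\leq1,
\end{equation*}
as desired.
\end{pf}

\begin{prop}\label{prop:bad}
If $D\geq2q$, then $\rc>1$.
\end{prop}

\begin{pf}
Fix coasting gains $L$, a number $r>\rho(L)$, and norms satisfying \eqref{eq:norm}. Put $\bar r=re^{-\gamma q}$. Each residue modulo $q$ occurs among the gaps $q+1,\dots,2q$. Therefore, $\|U^a\Pi_i\varepsilon\|_{i+1}\leq\bar r\|\varepsilon\|_i$ for every integer $a$. Since $\Pi_iv=v$ for $2\leq i\leq p$, we get $\|U^av\|_1\leq\bar r^{\,p-1}\|v\|_2$ and hence
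\begin{equation}\label{eq:jitter}
\|U^{-a}\Pi_1U^av\|_2\leq\bar r^{\,p}\|v\|_2.
\end{equation}

We next combine the vectors $U^{-a}\Pi_1U^av=v-\psi_aU^{-a}J_1$ so that $J_1$ cancels. Use the indices $a\in\{-1,0,1,q/2\}$ with the weights
\begin{equation*}
\alpha_{\pm1}=1,\qquad\alpha_0=2-2\sigma,\qquad\alpha_{q/2}=-\frac{2\sigma^2}{2-\sigma}.
\end{equation*}
Since $\psi_{q/2}=\sigma-2$, we have
\begin{equation*}
\sum_a\alpha_a\psi_aU^{-a}=-\sigma\bigl(U+U^{-1}-(2-2\sigma)I-2\sigma U^{q/2}\bigr).
\end{equation*}
The matrix in parentheses vanishes on the $z$-axis. On the $w$-plane it equals $(2\cos2\vartheta-2+4\sigma)I=0$. Thus $\sum_a\alpha_aU^{-a}\Pi_1U^av=(\sum_a\alpha_a)v$, and \eqref{eq:jitter} gives
\begin{equation*}
\bar r^{\,p}\geq\frac{\sum_a\alpha_a}{\sum_a|\alpha_a|}=\Bigl(1+\frac{\sigma^2}{2-2\sigma}\Bigr)^{-1}\geq\frac1{1+\sigma^2}.
\end{equation*}
Because $\gamma pq=\sigma^2$, we conclude that $\rc^p\geq e^{\sigma^2}/(1+\sigma^2)>1$.
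\end{pf}

Since $\sigma<10/q^2$, Theorem~\ref{thm:burst} follows from Propositions~\ref{prop:good} and~\ref{prop:bad}.

\subsection{Concentrated Samplers}

In this subsection, we prove Theorem~\ref{thm:sharp}. We first express a large projection constant in dual form, following the idea of \cite{Chalmers1994}.

By Lemma~\ref{lem:proj}, there is a $k$-dimensional subspace $E\subset\ell_\infty^m$ with $\lambda(E,\ell_\infty^m)>c$. The projections onto $E$ form an affine set in the space of operators $Q\colon\ell_\infty^m\to E$. By the Hahn--Banach theorem, some functional of norm one takes the constant value $\lambda(E,\ell_\infty^m)$ on this set. It can be written as $Q\mapsto\sum_af_a(Qv_a)$ with finitely many $f_a\in E^*$ and $v_a\in\ell_\infty^m$ satisfying
\begin{equation}\label{eq:nuclear}
\sum_a\|f_a\|\,\|v_a\|\leq1.
\end{equation}
Let $\tau=\sum_av_af_a$. If $e\in E$ and a functional $f$ on $\R^m$ vanishes on $E$, then $Q=ef$ is a difference of two projections onto $E$, and so $f(\tau e)=0$. Thus $\tau$ maps $E$ into itself, and its trace is $\lambda(E,\ell_\infty^m)$.

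Replacing $\tau$ by a nearby convex combination of $\tau$ and a small multiple of the identity of $E$, we may assume that $\tau$ is invertible, that \eqref{eq:nuclear} still holds, and that $\lambda:=\operatorname{tr}\tau>c$. Fix a basis $e_1,\dots,e_k$ of $E$. Then there is a basis $\tau_1,\dots,\tau_k$ of $E^*$ such that
\begin{equation}\label{eq:tensor}
\sum_af_a\otimes v_a=\sum_j\tau_j\otimes e_j,\qquad\sum_j\tau_j(e_j)=\lambda.
\end{equation}

Let $\mathcal V$ be the space of linear maps $E\to\ell_\infty^m$ with the operator norm. The next lemma gives one test for each class of gains. Its first part is in the spirit of the polyhedral observers of \cite{Blanchini2003}.

\begin{lem}\label{lem:tests}
Let $\nu_i\colon E\to\ker C_i$ be linear bijections, and let $\alpha,\beta>0$.
\begin{enumerate}
\item Suppose that there are linear surjections $\Lambda_i\colon\R^n\to\R^m$ such that $\Lambda_i\nu_i(e)=e$ for $e\in E$ and $\|\Lambda_{i+1}Z^h\nu_i\|\leq\alpha$ for $1\leq h\leq D$. Then $\rs\leq\alpha$.
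\item Suppose that there are linear maps $W_i\colon\mathcal V\to\R^{n\times n}$ that send the unit ball into $\conv\{Z,\dots,Z^D\}$ and satisfy
\begin{equation}\label{eq:relation}
\sum_jW_i(e\tau_j)\nu_i(e_j)=\beta\nu_{i+1}(e)\qquad(e\in E).
\end{equation}
Then $\rc\geq\beta$.
\end{enumerate}
\end{lem}

\begin{pf}
(1) Applying the Hahn--Banach theorem to each coordinate, extend $\Lambda_{i+1}Z^h\nu_i$ to an operator $G_{i,h}$ on $\ell_\infty^m$ of norm at most $\alpha$. As $\Lambda_{i+1}$ is surjective, $Z^h\nu_i$ has a linear extension $\Theta_{i,h}\colon\R^m\to\R^n$ with $\Lambda_{i+1}\Theta_{i,h}=G_{i,h}$. The matrix $F_{i,h}=\Theta_{i,h}\Lambda_i$ agrees with $Z^h$ on $\ker C_i$, so this family is realized by some gains $L$. We have
\begin{equation*}
F_{N,h_N}\cdots F_{1,h_1}=\Theta_{N,h_N}G_{N-1,h_{N-1}}\cdots G_{1,h_1}\Lambda_1,
\end{equation*}
and therefore $\rho(L)\leq\alpha$.

(2) Fix coasting gains $L$, a number $r>\rho(L)$, and norms satisfying \eqref{eq:norm}. By convexity,
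\begin{equation}\label{eq:W}
\|W_i(V)\Pi_i\varepsilon\|_{i+1}\leq r\|V\|\,\|\varepsilon\|_i\qquad(V\in\mathcal V).
\end{equation}
Let $\Phi_i\colon\ell_\infty^m\to(\R^n,\|\cdot\|_i)$ be a linear extension of $\nu_i$ of least norm, and define
\begin{equation*}
\Phi(v)=\beta^{-1}\sum_aW_i(vf_a)\Pi_i\Phi_i(v_a).
\end{equation*}
Each summand is bilinear in $(f_a,v_a)$. Hence \eqref{eq:tensor} and $\Pi_i\nu_i=\nu_i$ give
\begin{equation*}
\Phi(v)=\beta^{-1}\sum_jW_i(v\tau_j)\nu_i(e_j).
\end{equation*}
By \eqref{eq:relation}, $\Phi$ extends $\nu_{i+1}$. Estimating the defining sum of $\Phi$ by \eqref{eq:nuclear} and \eqref{eq:W}, we obtain $\|\Phi_{i+1}\|\leq(r/\beta)\|\Phi_i\|$. These norms are positive, so multiplying over one round yields $r\geq\beta$.
\end{pf}

To meet both tests, the powers of one matrix must imitate the whole unit ball of $\mathcal V$. This is made possible by the following lemma, in which $\C^S$ carries pointwise multiplication. The estimate \eqref{eq:kraw} in its proof is a standard property of Krawtchouk polynomials.

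\begin{lem}\label{lem:embed}
Let $\{\phi_\ell\}$ be a basis of $\mathcal V^*$ and let $\eta>0$. There exist a finite set $S$, a compact connected group $\mathcal G\subset\C^S$ of unimodular vectors containing $-1$, and real-linear maps $\iota\colon\mathcal V\to\C^S$ and $\mathcal R\colon\C^S\to\mathcal V$ such that
\begin{enumerate}
\item $\mathcal R\iota$ is the identity, and each coordinate of $\iota$ is a nonzero real multiple of some $\phi_\ell$;
\item $\iota$ maps the unit ball into $\conv\mathcal G$;
\item $\|\mathcal R(g)\|\leq1+\eta$ for all $g\in\mathcal G$.
\end{enumerate}
\end{lem}

\begin{pf}
Choose $V_1,\dots,V_N\in\mathcal V$ with rational coordinates $\phi_\ell(V_b)$ and norms at most $1+\eta/2$, whose convex hull contains the unit ball. Let $\delta>0$ be a small rational number such that all $z_{b\ell}=\delta\phi_\ell(V_b)$ lie in $(-1,1)$. Let $M$ be a large integer such that all $M(1\mp z_{b\ell})/2$ are even integers.

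Let $S_\ell^\pm$ be the set of arrays $s\in\{-1,0,1\}^{N\times M}$ that have exactly $M(1\mp z_{b\ell})/2$ nonzero entries in row $b$, for every $b$. Let $S$ be the disjoint union of these sets, and let
\begin{equation*}
\mathcal G=\bigl\{(\zeta e^{\mathrm i\langle s,\theta\rangle})_{s\in S}:|\zeta|=1,\ \theta\in\R^{N\times M}\bigr\}.
\end{equation*}
Define $\iota(V)_s=\pm\delta\phi_\ell(V)$ for $s\in S_\ell^\pm$, and define $\mathcal R$ by
\begin{equation*}
\phi_\ell(\mathcal R(a))=\frac1{2\delta}\operatorname{Re}\Bigl(\operatorname*{avg}_{s\in S_\ell^+}a_s-\operatorname*{avg}_{s\in S_\ell^-}a_s\Bigr).
\end{equation*}
Property (1) is immediate. The vector $g_{bj}=((-1)^{s_{bj}})_{s\in S}$ belongs to $\mathcal G$, and $M^{-1}\sum_jg_{bj}$ equals $\pm z_{b\ell}$ on $S_\ell^\pm$. This average is therefore $\iota(V_b)$, which proves (2).

We turn to (3). Averaging first over the signs of the nonzero entries of $s$, we find
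\begin{equation}\label{eq:avg}
\operatorname*{avg}_{s\in S_\ell^\pm}e^{\mathrm i\langle s,\theta\rangle}=\operatorname*{avg}_{s\in S_\ell^\pm}\ \prod_{(b,j):\,s_{bj}\neq0}\cos\theta_{bj}.
\end{equation}
This quantity is real and is affine in each $\cos\theta_{bj}$. By convexity of the norm, it suffices to treat the case in which $\zeta=1$ and all $\cos\theta_{bj}=\pm1$.

Suppose that $r_b$ of the cosines in row $b$ equal $-1$. Then \eqref{eq:avg} equals $\prod_b\kappa_M(r_b,\pm z_{b\ell})$. Here $\kappa_M(r,z)$ is the expectation of $\xi_1\cdots\xi_r$ when $\xi$ is uniformly distributed over the vectors in $\{\pm1\}^M$ with mean $z$. These vectors have an even number of negative entries, so $\kappa_M(r,z)=\kappa_M(M-r,z)$. We may thus assume $r_b\leq M/2$. For fixed $|z|<1$, we claim that
\begin{equation}\label{eq:kraw}
\max_{r\leq M/2}|\kappa_M(r,z)-z^r|\to0\qquad(M\to\infty).
\end{equation}
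Indeed, any fixed number of entries of $\xi$ become independent in the limit, which settles each fixed $r$. For $r_0\leq r\leq M/2$, consider the pairs $(\xi_j,\xi_{M+1-j})$ with $j\leq r_0$. Swapping the first pair with unequal entries preserves the distribution and changes the sign of $\xi_1\cdots\xi_r$. Hence $|\kappa_M(r,z)|$ is at most the probability that no such pair exists. This probability tends to $((1+z^2)/2)^{r_0}$. Letting $r_0\to\infty$ proves \eqref{eq:kraw}.

Put $\bar r=\sum_br_b$. By \eqref{eq:kraw}, up to an error that tends to zero uniformly as $M\to\infty$, the coordinates of $\mathcal R(g)$ are
\begin{equation*}
\frac{1-(-1)^{\bar r}}{2\delta}\prod_bz_{b\ell}^{\,r_b}.
\end{equation*}
The vector with these coordinates is zero if $\bar r$ is even, is one of the $V_b$ if $\bar r=1$, and is $O(\delta^2)$ uniformly if $\bar r\geq3$. Choosing first $\delta$ small and then $M$ large gives (3).
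\end{pf}

We are now ready to construct the plants.

\def\Elproofname{Proof of Theorem~\ref{thm:sharp}.}
\begin{pf}
Choose $\eta>0$ with $\lambda>c(1+\eta)(1+2\eta)$. The $k^2$ elements $e_l\tau_j$ of $\mathcal V$ are linearly independent. Hence $\phi\mapsto\det[\phi(e_l\tau_j)]_{j,l}$ is a nonzero polynomial on $\mathcal V^*$. Apply Lemma~\ref{lem:embed} with a basis $\{\phi_\ell\}$ on which this polynomial does not vanish.

\emph{State space.} Let $X=(\C^S)^k$, regarded as $\R^n$ with $n=2k|S|$. Elements of $\C^S$ act on $X$ by multiplying each of the $k$ components. The matrix $H=[\iota(e_l\tau_j)]_{j,l}$ also acts on $X$. It consists of one invertible $k\times k$ block for each $s\in S$. Taking a complex logarithm of each block, we write $H=e^\Omega$, where $\Omega$ commutes with the action of $\C^S$.

Let $\nu_0\colon E\to X$ send $\sum_lx_le_l$ to the vector whose $l$th component is the constant $x_l$. Define the injective map
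\begin{equation*}
\nu(e)=H\nu_0(e)=\bigl(\iota(e\tau_1),\dots,\iota(e\tau_k)\bigr),
\end{equation*}
and define $\Lambda\colon X\to\R^m$ by
\begin{equation*}
\Lambda(a_1,\dots,a_k)=\lambda^{-1}\sum_j\mathcal R(a_j)e_j.
\end{equation*}
By \eqref{eq:tensor}, we have $\Lambda(\iota(v\tau_1),\dots,\iota(v\tau_k))=v$ for every $v\in\R^m$. Thus $\Lambda$ is surjective and $\Lambda\nu(e)=e$. Moreover, $\Lambda g\nu_0=\lambda^{-1}\mathcal R(g)$ for $g\in\mathcal G$.

\emph{A limiting family.} For $\mu>0$, consider the compact set
\begin{equation*}
\mathcal M=\bigl\{g\,e^{t(\mu I-\Omega)}:g\in\mathcal G,\ 0\leq t\leq1\bigr\}.
\end{equation*}
For an element $Q$ of $\mathcal M$, we have
\begin{equation*}
\Lambda Q\nu=e^{t\mu}\,\Lambda g\,e^{(1-t)\Omega}\nu_0.
\end{equation*}
The operator following $e^{t\mu}$ does not depend on $\mu$ and is uniformly bounded. By Lemma~\ref{lem:embed}(3) and continuity, there is $\bar t<1$ such that its norm is at most $(1+2\eta)/\lambda$ for all $t\geq\bar t$ and $g\in\mathcal G$. For $t\leq\bar t$, the ratio $e^{t\mu}/e^\mu$ tends to zero uniformly as $\mu\to\infty$. Therefore, for all sufficiently large $\mu$,
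\begin{equation}\label{eq:alpha}
\|\Lambda Q\nu\|\leq\alpha:=(1+2\eta)e^\mu/\lambda\qquad(Q\in\mathcal M).
\end{equation}
Fix such a $\mu$ that also exceeds the real parts of the eigenvalues of $\Omega$.

Define $W(V)=e^\mu\iota(V)H^{-1}$. By Lemma~\ref{lem:embed}(2) with $t=1$, the map $W$ sends the unit ball of $\mathcal V$ into $\conv\mathcal M$. It also satisfies
\begin{equation}\label{eq:beta}
\sum_jW(e\tau_j)\nu(e_j)=e^\mu\sum_j\iota(e\tau_j)\nu_0(e_j)=e^\mu\nu(e).
\end{equation}

\emph{The plant for (1).} The group $\mathcal G$ is a torus. By Kronecker's theorem, it contains an element $e^{\mathrm i\omega}$, $\omega\in\R^S$, whose positive powers are dense in it. Let $T=1$ and
\begin{equation*}
A=\mathrm i\omega+(\mu I-\Omega)/D,
\end{equation*}
and let $C_1$ be any matrix with kernel $\nu(E)$. The eigenvalues of $A$ have positive real parts, so $\Gamma$ is invertible. For $1\leq h\leq D$, we have
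\begin{equation*}
Z^h=e^{\mathrm ih\omega}e^{(h/D)(\mu I-\Omega)}\in\mathcal M.
\end{equation*}
Hence \eqref{eq:alpha} and Lemma~\ref{lem:tests}(1) give $\rs\leq\alpha$.

Every sufficiently long block of consecutive powers of $e^{\mathrm i\omega}$ is as dense in $\mathcal G$ as we please. Consequently, $\{Z,\dots,Z^D\}$ converges to $\mathcal M$ in the Hausdorff metric as $D\to\infty$. Since $-1\in\mathcal G$, the set $\conv\mathcal M$ is the unit ball of a norm on the span of $\mathcal M$. For large $D$ we thus have
\begin{equation*}
\conv\mathcal M\subset\conv\{Z,\dots,Z^D\}+\frac\eta{1+\eta}\conv\mathcal M.
\end{equation*}
Comparing support functions, we obtain
\begin{equation}\label{eq:hull}
(1+\eta)^{-1}\conv\mathcal M\subset\conv\{Z,\dots,Z^D\}.
\end{equation}
By \eqref{eq:beta} and \eqref{eq:hull}, Lemma~\ref{lem:tests}(2) applies to $W/(1+\eta)$. It gives $\rc\geq e^\mu/(1+\eta)>c\alpha$, which proves (1).

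\emph{The plant for (2).} Take $\mu$ so large that, in addition, $\alpha\geq r$, and put $\chi=r/\alpha\leq1$. Repeat the construction of $A$ on $X\times X$, with the torus $\mathcal G\times\mathcal G$ in place of $\mathcal G$ and with $\operatorname{diag}(\Omega,\Omega)$ in place of $\Omega$. Let
\begin{align*}
\nu_1&=(\nu,\chi\nu),&\nu_2&=(\chi\nu,\nu),\\
\Lambda_1(x,x')&=\Lambda x,&\Lambda_2(x,x')&=\Lambda x',\\
W_1&=\operatorname{diag}(\chi^2W,W),&W_2&=\operatorname{diag}(W,\chi^2W),
\end{align*}
and choose $C_i$ with kernel $\nu_i(E)$.

Both diagonal blocks of $Z^h$ lie in $\mathcal M$. Thus \eqref{eq:alpha} gives $\|\Lambda_{i+1}Z^h\nu_i\|\leq\chi\alpha$, and so $\rs\leq r$.

The set $\conv(\mathcal G\times\mathcal G)=\conv\mathcal G\times\conv\mathcal G$ is invariant under multiplying either factor by $\chi^2$. Hence each $W_i$ sends the unit ball into the convex hull of the new limiting family, for which \eqref{eq:hull} holds by the same argument. By \eqref{eq:beta},
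\begin{equation*}
\sum_jW_i(e\tau_j)\nu_i(e_j)=\chi e^\mu\nu_{i+1}(e)\qquad(i=1,2).
\end{equation*}
Lemma~\ref{lem:tests}(2) now gives $\rc\geq\chi e^\mu/(1+\eta)>cr$. This completes the proof.
\end{pf}

\section{Numerical Example}\label{sec:example}

In this section, we show that the phenomenon of Theorem~\ref{thm:burst} already occurs for six samplers and $\bar d=3$. All bounds are obtained in closed form. Let $T=1$, $\gamma=1/85$, and
\begin{equation*}
A=\begin{pmatrix}\gamma&-\pi/2&0\\\pi/2&\gamma&0\\0&0&\gamma\end{pmatrix},
\end{equation*}
so that $Z=e^\gamma U$ with $U(x,y,z)=(-y,x,z)$. The samplers are
\begin{align*}
C_1&=(1\ \ 1\ \ 1),&C_3&=C_5=(1\ \ 0\ \ {-1}),\\
C_2&=(1\ \ 1\ \ {-2}),&C_4&=C_6=(1\ \ {-1}\ \ 0).
\end{align*}

We describe the gains by the maps $I-J_{i,h}C_i$ acting on the error $(x,y,z)$.
\begin{itemize}
\item Sampler 1 adds $x+y+z$ to $z$ if $h=2$, and subtracts it otherwise.
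\item Sampler 2 replaces $z$ by $(x+y+z)/3$.
\item Samplers 3 and 5 replace $x$ by $z$.
\item Samplers 4 and 6 replace both $x$ and $y$ by $(x+y)/2$.
\end{itemize}
Start from $(x,y,z)\in[-1,1]^3$ and omit the factors $e^{\gamma h}$. At the second reception, the sum of the three coordinates equals $-2y$, $2z$, $-2x$, or $0$ for $h=1,2,3,4$, respectively. The second correction therefore gives $|z|\leq2/3$. The two remaining pairs of samplers reduce the bound on $\max\{|x|,|y|\}$ from $1$ to $5/6$ and then to $3/4$. A round lasts at most $24$ periods, and so
\begin{equation*}
\rs^6\leq\tfrac34e^{24/85}<0.995.
\end{equation*}

For coasting gains, we repeat the proof of Proposition~\ref{prop:bad} with $v=(1,1,1)$. We have $C_iv=0$ for $i\geq2$, and $C_1U^av=3,1,-1,1$ for $a=0,1,2,3$. Since $I-U^{-1}+U^{-2}-U^{-3}=0$, the weights $-1/3,1,1,1$ cancel $J_1$ and give the ratio $4/5$. The four rounds used in \eqref{eq:jitter} consist of four gaps of length $4$ followed by $(4,4)$, $(1,3)$, $(2,2)$, or $(3,1)$. Each lasts at least $20$ periods. Hence
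\begin{equation*}
\rc^6\geq\tfrac45e^{20/85}>1.012.
\end{equation*}
The state of this plant can thus be observed, but not by any coasting observer.

\section{Conclusion}

In this paper, we have measured the benefit of correcting a sampled-data observer during bounded bursts of packet dropouts. With $k$ unmeasured directions per sampler and vector-valued samplers allowed, the supremum of the improvement in the contraction factor per sample is exactly $\lambda_k$. With scalar samplers, the improvement is less than a factor of two and is absent up to order two. From order three on, it can extend the tolerable burst length by an arbitrarily large factor as the number of samplers grows. We have not determined whether the two auxiliary bounds $2-2/n$ and $\sqrt{\bar d+1}$ in Theorem~\ref{thm:upper} are optimal.

\end{document}
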